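# Limit distribution of spline envelope estimators of a frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spline of least area that lies above a sample is a smooth estimator of a support frontier. Its sampling distribution has been unknown, because the linear program that defines it couples all the coefficients and does not become finite-dimensional in the limit. We find this distribution for tensor-product splines of any positive degree on a growing number of equidistant knots. The number of inputs is arbitrary, the frontier is smooth, the density behaves like a power of the distance to it, and the approximation error does not dominate the sampling error. The limit solves an infinite linear program driven by a Poisson process, and we prove that this program has exactly one stationary solution with finite mean. Convergence holds at every interior point for one input, and in measure over the evaluation point for several inputs. We deduce the exact asymptotic $L_q$ loss. When the approximation error is negligible, we also construct confidence intervals that are asymptotically exact in the same sense and use neither the exponent nor the scale of the density. The results carry over to monotone and concave fits if the frontier satisfies these constraints strictly and the knots are not too numerous.

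*AMS 2000 subject classification:* 62G05, 62G20, 62G32, 60G55

*Key words:* Boundary curve; Confidence interval; Limit distribution; Linear programming; Poisson process; Polynomial spline; Shape constraints.

## 1 Introduction

An estimated frontier serves as a benchmark for firms or materials, and its users need to know how far it may lie from the true one. Limit distributions have therefore been a main concern of frontier modeling. They are available for the free disposal hull (Park *et al.* (2000)), data envelopment analysis (Gijbels *et al.* (1999), Kneip *et al.* (2008)), Haar series (Girard and Jacob (2003)) and local polynomials (Hall *et al.* (1998), Hall and Van Keilegom (2009)). Adaptive, uniform and multivariate rates for local polynomials are given by Jirak *et al.* (2014), Drees *et al.* (2019) and Selk *et al.* (2020).

This article concerns the estimator of Daouia, Noh and Park (2016), henceforth DNP. It is the spline of least area that envelopes the data, possibly under monotonicity and concavity constraints. DNP bound its uniform error for one input. To our knowledge, neither a limit distribution nor a valid confidence interval has been obtained for it, even for linear splines.

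The closest distributional results are those of Knight (2001) and Chernozhukov (2005) for linear programs with a fixed number of parameters. There, as for local polynomials, the extreme observations converge to a Poisson process and the estimator converges to the solution of a finite-dimensional program. For a spline the program stays infinite. Each coefficient is tied to its neighbors, the objective is not strictly convex, and raising one observation may lower the fit elsewhere. It is thus not clear that the fit at a point forgets distant observations, or that the limiting program determines its solution.

Our main result is that it does determine it, for every degree, every dimension and every sharpness of the boundary (Theorem 1). We call the unique stationary solution the *Poisson envelope*. For equidistant knots, and as long as the approximation error does not dominate, it is the limit of the rescaled estimation error (Theorem 2). This holds at each interior point when there is one input, and outside a set of points of vanishing measure when there are several. The exact asymptotic loss follows (Theorem 3), and so do feasible confidence intervals when the approximation error is negligible (Theorem 4).

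The uniqueness proof counts dimensions. Duality and general position force a solution to touch one point per spline coefficient, and two solutions must touch nearly the same points. Few splines share so many points, and an $\varepsilon$-net argument (Haussler and Welzl (1987)) then shows that the two solutions are tangent there. Tangency imposes more conditions than there are coefficients, so the solutions coincide.

Several tools come from elsewhere. Huesmann and Sturm (2013) used random shifts and stationary uniqueness to solve a different infinite program, the optimal transport from Lebesgue measure to a Poisson process. Our a priori bound adapts the superapproximation argument of Nitsche and Schatz (1974), and the tangency count is in the spirit of Terracini's lemma. The conditioning on contact points has counterparts in Efron (1965), Campi and Garatti (2008) and Last and Molchanov (2022).

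Section 2 defines the estimators and the Poisson envelope. Section 3 gives the asymptotic results and Section 4 the confidence intervals. Section 5 concludes, and the proofs are in the Appendix.

## 2 Spline envelopes

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent observations with density $f$ on $[0,1]^d\times\mathbb R$, where $f(x,y)=0$ for $y>\varphi(x)$. The frontier $\varphi$ is to be estimated. The dimension $d\ge1$ and the spline degree $p\ge1$ are fixed.

### 2.1 Least-area splines

The *cells* are the sets $Q_z=z+[0,1)^d$, $z\in\mathbb Z^d$. A *box* is a bounded rectangular union of cells. We write $\|w\|_z=\sup_{Q_z}|w|$, and sums over $z\in D$ run over the cells of the box $D$.

Let $B_j$, $j\in\mathbb Z^d$, be the tensor-product cardinal B-spline of degree $p$ with support $j+[0,p+1]^d$, so that $B_j\ge0$, $\sum_jB_j=1$ and $\int B_j=1$. Let $\mathcal S$ be the space of all functions $\sum_jc_jB_j$, and $\mathcal S(D)$ its restriction to $D$.

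Given an integer $k=k_n$, the unconstrained estimator is $\tilde\varphi_n(x)=s(kx)$, where $s\in\mathcal S$ minimizes
$$\int_{[0,1]^d}s(kx)\,dx\qquad\text{subject to}\qquad s(kx_i)\ge y_i,\quad i=1,\ldots,n.\tag{1}$$
Under the conditions of Section 3, the minimizer exists and is unique on the cube with probability tending to one. Otherwise the estimator may be defined arbitrarily.

Requiring the fit to be nondecreasing in each input gives $\hat\varphi_n$, and requiring concavity as well gives $\hat\varphi_n^\star$. For $d=1$ and $p\in\{2,3\}$ these are the estimators of DNP with equidistant knots.

### 2.2 The Poisson envelope

Fix $\theta=(\gamma,\lambda,a)\in(0,\infty)^2\times\mathbb R^d$. Let $\Pi$ be a Poisson process on $\mathbb R^d\times(-\infty,0]$ with intensity
$$\Lambda(du,dy)=\lambda\gamma|y|^{\gamma-1}\,du\,dy.$$
It represents the observations near the frontier, with the cell width as the horizontal unit. We call $u$ the *abscissa* and $y$ the *height* of a point $(u,y)$.

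The only monomials of total degree at most $p+1$ that do not belong to $\mathcal S$ are the $u_l^{p+1}$. The difference between a spline and a smooth frontier is therefore modeled by the affine space
$$\mathcal S_a=\Big\{s(u)-\sum_{l=1}^da_lu_l^{p+1}:s\in\mathcal S\Big\}=\mathcal S-g_a,\qquad g_a(u)=\sum_{l=1}^da_l\,b_{p+1}(\{u_l\}).$$
Here $b_{p+1}$ is the Bernoulli polynomial and $\{\cdot\}$ is the fractional part. The function $g_a$ is bounded and periodic, so $\mathcal S_a$ is invariant under the integer shifts $\tau_zw=w(\cdot+z)$. Point sets and measures are shifted accordingly.

The area under a function on $\mathbb R^d$ is not finite, so we express optimality through duality. An *envelope* of a locally finite set $\omega\subset\mathbb R^d\times(-\infty,0]$ consists of a function $w\in\mathcal S_a$ and a measure $\mu\ge0$ on $\mathbb R^d$ such that

(E1) $w(u)\ge y$ for all $(u,y)\in\omega$;

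(E2) $\mu$ is carried by the abscissae of the *contact points*, that is, the points $(u,y)\in\omega$ with $w(u)=y$;

(E3) $\int B_j\,d\mu=1$ for all $j$.

If $s\in\mathcal S$ has compact support and $w+s$ also satisfies (E1), then $\int s\,du=\int s\,d\mu\ge0$. Hence no local change can reduce the area.

A *random envelope* is a random triple $(\Pi,w,\mu)$ that satisfies (E1)–(E3) almost surely. It may depend on randomness other than $\Pi$. It is *stationary* if its law is invariant under integer shifts and $\mathbb E\|w\|_0<\infty$. Finally, let $w_R$ minimize $\int_{D_R}w$ over $w\in\mathcal S_a$ subject to (E1) on the box $D_R=[0,R)^d$.

**Theorem 1.** *For all $d$, $p$ and $\theta$ there is a measurable function $W=W_\theta$ of $\Pi$ with the following properties.*

*(i) A stationary envelope exists, and every stationary envelope satisfies $w=W$ almost surely.*

*(ii) For every $q\ge1$, $R^{-d}\sum_{z\in D_R}\mathbb E\|w_R-W\|_z^q\to0$ as $R\to\infty$.*

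*(iii) If $d=1$, every random envelope with $\sup_z\mathbb E\|w\|_z<\infty$, stationary or not, satisfies $w=W$ almost surely.*

Part (ii) shows that the law of $W$ can be simulated to any accuracy, by solving one finite program and reading the solution on a random cell. We equip $C(\mathbb R^d)$ with locally uniform convergence.

**Proposition 1.**

*(i) The law of $W_\theta$ is weakly continuous in $\theta$, and each moment of $\|W_\theta\|_0$ is locally bounded in $\theta$.*

*(ii) For every $u$, the law of $W_\theta(u)$ has no atoms.*

*(iii) $\lambda\,\mathbb E\int_{Q_0}\max(-W_\theta,0)^\gamma\,du=1$.*

*(iv) $W_{(\gamma,\lambda,0)}$ has the law of $\lambda^{-1/\gamma}W_{(\gamma,1,0)}$. The constant $\kappa_\gamma=-\mathbb E\int_{Q_0}W_{(\gamma,1,0)}\,du$ is positive and continuous in $\gamma$.*

## 3 Asymptotic results

Put $\varepsilon_n=(k^d/n)^{1/\gamma}$. We assume:

(A1) $f(x,\varphi(x)-t)=\gamma\lambda(x)t^{\gamma-1}(1+o(1))$ as $t\downarrow0$, uniformly in $x$, where $\gamma>0$ and $\lambda$ is continuous and positive on $[0,1]^d$;

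(A2) $\varphi$ is $r$ times continuously differentiable on $[0,1]^d$, for an integer $1\le r\le p+1$;

(A3) $k\to\infty$, $k^d(\log n)/n\to0$ and $k^{-r}/\varepsilon_n\to\rho\in[0,\infty)$.

Condition (A1) is the boundary condition of DNP, with a uniform remainder and a continuous scale. The quantity $\varepsilon_n$ is the typical distance from the frontier to the highest observation of a cell. The last part of (A3) says that the approximation error is at most of this order.

Define $\theta(x)=(\gamma,\lambda(x),a(x))$, where $a(x)=0$ if $r\le p$, and
$$a_l(x)=\frac{\rho}{(p+1)!}\,\frac{\partial^{p+1}\varphi}{\partial x_l^{p+1}}(x)\qquad\text{if }r=p+1.$$
The rescaled error and its version centered at $x$ are
$$e_n(u)=\varepsilon_n^{-1}(\tilde\varphi_n-\varphi)(u/k),\qquad e_{n,x}=\tau_{\lfloor kx\rfloor}e_n.$$
A continuous function on a box is extended to $\mathbb R^d$ by its value at the nearest point of the closed box. Let $d_{BL}$ be the bounded Lipschitz distance between the laws of two random elements of $C(\mathbb R^d)$.

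**Theorem 2.** *Assume (A1)–(A3). If $d=1$, then $e_{n,x}$ converges in distribution to $W_{\theta(x)}$ for every $x\in(0,1)$. For every $d$,*
$$\int_{[0,1]^d}d_{BL}\big(e_{n,x},W_{\theta(x)}\big)\,dx\to0.$$

The distribution of the error at $x$ depends on the position $\{kx\}$ of $x$ within its cell.

**Corollary 1.** *Assume (A1)–(A3), and let*
$$\delta_n(x)=\sup_t\Big|\mathbb P\big[\tilde\varphi_n(x)-\varphi(x)\le t\varepsilon_n\big]-\mathbb P\big[W_{\theta(x)}(\{kx\})\le t\big]\Big|.$$
*Then $\int\delta_n(x)\,dx\to0$. If $d=1$, then also $\delta_n(x)\to0$ for every $x\in(0,1)$.*

In particular, for every $d$ the approximation is valid at the input vector of a new unit drawn independently from any density. Integrated losses have deterministic limits.

**Theorem 3.** *Assume (A1)–(A3). Let $b$ be continuous on $[0,1]^d$, and let $\psi$ be continuous on $\mathbb R$ with at most polynomial growth. Then, in probability,*
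$$\int b(x)\,\psi\Big(\frac{\tilde\varphi_n(x)-\varphi(x)}{\varepsilon_n}\Big)dx\;\to\;\int b(x)\,\mathbb E\int_{Q_0}\psi\big(W_{\theta(x)}(u)\big)\,du\,dx.$$

**Remark 1.** Take $r=p+1$ and $k/n^{1/[(p+1)\gamma+d]}\to c\in(0,\infty)$. For every $q\in[1,\infty)$, Theorem 3 shows that
$$n^{(p+1)/[(p+1)\gamma+d]}\,\|\tilde\varphi_n-\varphi\|_{L_q}$$
converges in probability to a positive constant, given in terms of the Poisson envelope. For comparison, the uniform bound in Theorem 1 of DNP, where $d=1$, has exponent $p/[(p+1)\gamma+1]$. By Proposition 1(iii), one loss has a universal limit:
$$\frac{n}{k^d}\int\lambda(x)\max(\varphi-\tilde\varphi_n,0)^\gamma\,dx\to1.$$

As in DNP, shape constraints that hold strictly are eventually inactive.

**Proposition 2.** *Assume (A1)–(A3) and that the first partial derivatives of $\varphi$ are positive on $[0,1]^d$. If $k\varepsilon_n(\log n)^{1/\gamma}\to0$, then $\mathbb P[\hat\varphi_n=\tilde\varphi_n]\to1$. If moreover $p,r\ge2$, the Hessian of $\varphi$ is negative definite on $[0,1]^d$ and $k^2\varepsilon_n(\log n)^{1/\gamma}\to0$, then $\mathbb P[\hat\varphi_n^\star=\tilde\varphi_n]\to1$.*

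Under these conditions all our limit theorems hold for the constrained estimators. For the choice of $k$ in Remark 1, the first growth condition always holds and the second holds when $p\ge2$. This includes the concave quadratic spline, for which DNP gave no asymptotic result.

## 4 Confidence intervals

Suppose that $a\equiv0$, that is, $\rho=0$ or $r\le p$. By Proposition 1(iv), the limit then depends only on $\gamma$ and on the scale $\sigma_n(x)=\varepsilon_n\lambda(x)^{-1/\gamma}$. Halving the sample multiplies this scale by $2^{1/\gamma}$, which suggests estimators of the type of Pickands (1975).

For $j=1,2,4$, let $\tilde\varphi^{[j]}$ solve (1) for the first $\lfloor n/j\rfloor$ observations with the same $k$, and put $I_j=\int_{[0,1]^d}\tilde\varphi^{[j]}$. Divide $\{0,\ldots,k-1\}$ into consecutive groups of between $\lfloor\sqrt k\rfloor$ and $2\lfloor\sqrt k\rfloor$ elements. Their products partition $[0,k)^d$ into boxes. Let $\Delta_n(x)$ be the box that contains $kx$, and let $H_n(x)$ be the average of $\tilde\varphi^{[1]}-\tilde\varphi^{[2]}$ over $\Delta_n(x)/k$. Define
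$$\hat\gamma=\frac{\log2}{\log\{(I_2-I_4)/(I_1-I_2)\}},\qquad \hat\sigma(x)=\frac{H_n(x)}{(2^{1/\hat\gamma}-1)\,\kappa_{\hat\gamma}}.$$
With $G(\gamma,u,t)=\mathbb P[W_{(\gamma,1,0)}(u)\le t]$ and $\alpha\in(0,1)$, the confidence interval is
$$\mathcal I_n(x)=\Big\{t:\ \frac\alpha2\le G\Big(\hat\gamma,\{kx\},\frac{\tilde\varphi_n(x)-t}{\hat\sigma(x)}\Big)\le1-\frac\alpha2\Big\}.$$
We take $\mathcal I_n(x)=\mathbb R$ if $\hat\gamma$ or $\hat\sigma(x)$ is undefined or not positive.

**Theorem 4.** *Assume (A1)–(A3) with $\rho=0$ or $r\le p$. For every $x\in[0,1)^d$, we have $\hat\gamma\to\gamma$ and $\hat\sigma(x)/\sigma_n(x)\to1$ in probability, and the length of $\mathcal I_n(x)$ is $O_P(\varepsilon_n)$. Moreover,*
$$\int_{[0,1]^d}\big|\mathbb P[\varphi(x)\in\mathcal I_n(x)]-(1-\alpha)\big|\,dx\to0.$$
*If $d=1$, then $\mathbb P[\varphi(x)\in\mathcal I_n(x)]\to1-\alpha$ for every $x\in(0,1)$.*

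No second-order condition on $f$ is needed. When $r\le p$, one may take $k$ of order $n^{1/(r\gamma+d)}$, and the length is then of order $n^{-r/(r\gamma+d)}$. For $d=1$ this is the minimax rate for smoothness $r$ (Hall *et al.* (1998)). This choice of $k$ uses $\gamma$. The more conservative choice of $k^d$ of order $n/(\log n)^2$ is valid for every $\gamma$.

Removing bias by raising the degree parallels Calonico *et al.* (2018). Coverage at all but a small fraction of points is the type of guarantee studied by Hall and Horowitz (2013).

## 5 Conclusion

The least-area spline is fitted globally, but its error has a local limit, the Poisson envelope. Uniqueness of this limit gives a distribution theory and confidence intervals in every dimension, for sharp and non-sharp boundaries alike.

Three restrictions remain. The knots are deterministic and equidistant, so the data-driven choices of DNP are not covered. The shape constraints must be asymptotically inactive. For $d\ge2$ we have not proved convergence at each prescribed point; this would follow from an extension of Theorem 1(iii) to higher dimensions.

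## Appendix

### A.1 Preliminary lemmas

The B-splines that do not vanish on $Q_z$ have indices in $J_z=z-\{0,\ldots,p\}^d$. On $Q_z$ they form a basis of the polynomials of degree at most $p$ in each variable (Schumaker (2007)). Hence, for $s=\sum c_jB_j$,
$$\max_{j\in J_z}|c_j|\le C\|s\|_z.\tag{A.1}$$
For a cube $D$ of side $R>p$, the space $\mathcal S(D)$ has dimension $N=(R+p)^d$, and $(R-p)^d$ of the B-splines are supported in the closure of $D$.

Let $\partial D$ denote the cells of a box $D$ that touch its boundary. If $\mu$ satisfies (E3), then $\int_DB_j\,d\mu=\int_DB_j\,du$ for the B-splines supported in the closure of $D$. For the other B-splines both integrals lie in $[0,1]$. By (A.1),
$$\Big|\int_Ds\,d\mu-\int_Ds\,du\Big|\le C\sum_{z\in\partial D}\|s\|_z,\qquad s\in\mathcal S(D).\tag{A.2}$$

Split each cell into $m_0^d$ congruent subcubes. Let $T_z$ be the smallest $t$ such that each subcube of $Q_z$ contains the abscissa of a point of $\omega$ with height at least $-t$. On $\mathbb Z^d$, $|\cdot|$ denotes the maximum norm.

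**Lemma 1.** *There are constants $m_0$, $\delta>0$ and $C$, depending only on $p$ and $d$, with the following property. Let $D$ be a box, let $|g|\le K$, and suppose that $T_z<\infty$ for $z\in D$. Then $\int_Dw$ attains its minimum over the functions $w\in\mathcal S(D)-g$ that satisfy (E1) on $D$. There is a measure $\mu\ge0$ on $D$, satisfying (E2) for every minimizer, such that $\int s\,d\mu=\int_Ds\,du$ for all $s\in\mathcal S(D)$. Every minimizer satisfies*
$$\|w\|_z\le C\sum_{z'\in D}e^{-\delta|z-z'|}(K+T_{z'}),\qquad z\in D.$$

*Proof.* Let $w$ be feasible and $s=w+g=\sum c_jB_j$. By equivalence of norms on polynomials, $\|s\|_z\le C_1\int_{Q_z}|s|$, and $s$ oscillates by at most $C_0\|s\|_z/m_0$ on a subcube of $Q_z$. Thus $s\ge-K-T_z-C_0\|s\|_z/m_0$ on $Q_z$. Taking $m_0\ge4C_0C_1$ gives
$$\|s\|_z\le2C_1\Big\{\int_{Q_z}s\,du+2(K+T_z)\Big\}.\tag{A.3}$$
This uses only one constraint per subcube. Summing over $z$ shows that these finitely many constraints already make the sublevel sets of the objective bounded, so all sufficiently low points are irrelevant. Large constants $s$ are feasible. The problem is therefore a solvable finite linear program, and duality gives $\mu$.

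We have $\mu(Q_z)\le\sum_{j\in J_z}\int B_j\,d\mu\le(p+1)^d$. For a minimizer, $s\le K$ on the support of $\mu$, because heights are nonpositive. Fix $z_0\in D$ and put $h_j=e^{-\delta|j-z_0|}$ and $\bar s=\sum h_jc_jB_j$. For $\delta\le1$, (A.1) gives $|\bar s-h_zs|\le C\delta h_z\|s\|_z$ on $Q_z$. Since $\int_D\bar s\,du=\int\bar s\,d\mu$,
$$\sum_zh_z\int_{Q_z}s\,du\le CK\sum_zh_z+C\delta\sum_zh_z\|s\|_z.$$
Multiply (A.3) by $h_z$, sum, and choose $\delta$ small enough to absorb the last term. This gives $\|s\|_{z_0}\le\sum_zh_z\|s\|_z\le C\sum_zh_z(K+T_z)$. ∎

We use the multivariate Mecke formula (Last and Penrose (2017), Theorem 4.4). It states that the expected sum of $F(\xi_1,\ldots,\xi_m,\Pi\setminus\{\xi_1,\ldots,\xi_m\})$ over $m$-tuples of distinct points of $\Pi$ is $\int\mathbb EF(\xi_1,\ldots,\xi_m,\Pi)\,d\Lambda^m$. In particular, almost surely no such tuple lies in a given Lebesgue null set. The abscissae are thus distinct and interior to their cells.

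**Lemma 2.** *Each of the following holds almost surely.*

*(a) Fix a finite set $J$ and a vector $b\in(0,\infty)^J$, and put $\beta(u)=(B_j(u))_{j\in J}$. If $b$ is in the span of the vectors $\beta(u)$ for a finite set of abscissae $u$, then these vectors span $\mathbb R^J$.*

*(b) Fix $u_0$ and $t$. For every $w\in\mathcal S_a$, take the abscissae of its contact points and the points $u\in u_0+(p+1)\mathbb Z^d$ with $w(u)=t$. The evaluation functionals at all these points are linearly independent on $\mathcal S$.*

*(c) Let $D$ be a box. Let $\mathcal K\subset\mathcal S(D)$ be defined by requiring, at each of finitely many abscissae, either $s=0$ or $s=0$ and $\nabla s=0$. Let $u\in D$ be another abscissa. If some $s\in\mathcal K$ vanishes at $u$ but not on the whole cell of $u$, then the conditions $s(u)=0$, $\nabla s(u)=0$ have rank at least two on $\mathcal K$.*

*Proof.* (a) Pass to a minimal subset that represents $b$. It suffices to show that, for $m<|J|$, the following set is null: the tuples $(u_1,\ldots,u_m)$ such that the $\beta(u_i)$ are independent and $b=\sum_i\mu_i\beta(u_i)$ with all $\mu_i\ne0$.

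Suppose that it has positive measure in a product of cells $Q_{z_1}\times\cdots\times Q_{z_m}$. The minors of order $m+1$ of $(\beta(u_1),\ldots,\beta(u_m),b)$ are polynomials there, so they vanish identically. Fix a tuple of the set in this product and let $H$ be the span of its vectors. For each $i$, the vectors $b$ and $\beta(u_{i'})$, $i'\ne i$, form a basis of $H$. Hence $\beta(u)\in H$ for all $u\in Q_{z_i}$. So $H$ contains the coordinate vectors with indices in $J\cap J_{z_i}$. Since $b_j>0$, each $j\in J$ belongs to some $J_{z_i}$. Thus $H=\mathbb R^J$, a contradiction.

(b) The functionals at the points of $u_0+(p+1)\mathbb Z^d$ are nonzero and involve disjoint sets of B-splines. A linear relation must therefore involve a contact point. Fix finitely many abscissae and deterministic points that satisfy such a relation. Applied to $w+g_a$, it becomes a nontrivial affine equation for the heights, which defines a null set.

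(c) Fix $\mathcal K$ and a cell. If the restriction of $\mathcal K$ to the cell is spanned by one nonzero polynomial, that polynomial is nonzero at almost every $u$, and the hypothesis fails. If the restriction contains independent polynomials $P_1,P_2$, then $P_1\nabla P_2-P_2\nabla P_1$ is not identically zero. It is then nonzero at almost every $u$, which gives rank at least two. Fubini's theorem finishes the proof. ∎

We identify an atom $u$ of $\mu$ with the contact point $(u,w(u))$. By Lemma 2(a) and (b), every random envelope has the following property:
$$\begin{gathered}\text{a cube of side }R>p\text{ contains at least }(R-p)^d\text{ atoms of }\mu,\\ \text{and their evaluation functionals are linearly independent.}\end{gathered}\tag{A.4}$$
Also, a cell contains at most $(p+1)^d$ atoms.

**Lemma 3.** *Almost surely $w_R$ is unique on $D_R$. Its set $\Gamma_R$ of contact points has $N=(R+p)^d$ elements, and interpolation at their abscissae is unique in $\mathcal S(D_R)$. Given $\Gamma_R$, the other points of $\Pi$ over $D_R$ form a Poisson process with intensity $\Lambda$ restricted to $\{y<w_R(u)\}$. For each $q$, $\sup_{R,z}\mathbb E\|w_R\|_z^q$ is finite and locally bounded in $\theta$.*

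*Proof.* We have $\mathbb P[T_z>t]\le m_0^d\exp(-\lambda m_0^{-d}t^\gamma)$. Lemma 1 gives existence, a dual measure $\mu_R$ and the moment bound. Apply Lemma 2(a) with $b_j=\int_{D_R}B_j$ and with $J$ the indices for which this is positive. It shows that the functionals at the atoms of $\mu_R$ span the dual of $\mathcal S(D_R)$, which gives uniqueness. Lemma 2(b) gives $|\Gamma_R|=N$.

Call a set $\Gamma$ of $N$ points over $D_R$ admissible if its functionals form a basis in which $s\mapsto\int_{D_R}s$ has nonnegative coordinates. Let $w_\Gamma\in\mathcal S_a$ be its interpolant and $V_\Gamma=\{(u,y):u\in D_R,\ y\ge w_\Gamma(u)\}$. By duality, a subset $\Gamma$ of $\Pi$ equals $\Gamma_R$ exactly when it is admissible and $V_\Gamma$ contains no other point of $\Pi$. The Mecke formula and the independence of $\Pi$ on $V_\Gamma$ and on its complement give the conditional law. ∎

Point sets and measures carry the vague topology.

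**Lemma 4.** *Let $(\omega_n,w_n,\mu_n)$ be random triples, with $w_n$ continuous, such that:*

- *$\omega_n$ converges in distribution to $\Pi$;*
- *$\sup_{n,z}\mathbb E\|w_n\|_z^q\le C$ for some $q\ge1$;*
- *$w_n-w_n'\to0$ locally uniformly in probability, for some $w_n'\in\mathcal S_a$;*
- *on each bounded set, with probability tending to one, (E1) and (E2) hold, and (E3) holds for the B-splines supported there.*

*Then the sequence is tight, and every subsequential limit is a random envelope with the same moment bound. Suppose further that the $n$th triple results from a shift $\tau_{z_n}$, where $z_n$ is independent of the unshifted objects and uniform on the cells of a box whose sides tend to infinity. Then the limit is stationary, jointly with the limit of any other object shifted by $\tau_{z_n}$.*

*Proof.* Tightness follows from (A.1) and the bound $\mu_n(Q_z)\le(p+1)^d$, which holds with probability tending to one. Take a Skorokhod representation along a subsequence on which the stated conditions eventually hold almost surely. The space $\mathcal S_a$ is closed, and (E1) and (E3) pass to the limit. A point $u$ in the support of $\mu$ is a limit of atoms $u_n$ of $\mu_n$. Then $(u_n,w_n(u_n))\in\omega_n$ converges to $(u,w(u))$, which is therefore a point of the limit set. This gives (E2). Fatou's lemma gives the moment bound. Finally, for each fixed $z$, the total variation distance between the laws of $z_n$ and $z_n+z$ tends to zero. ∎

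### A.2 Proof of Theorem 1

Let $z_R$ be independent and uniform on the cells of $D=D_R$. Lemmas 3 and 4, applied to $\tau_{z_R}(\Pi,w_R,\mu_R)$, yield a stationary envelope all of whose moments are finite.

Now let $(\Pi,w,\mu)$ be any stationary envelope. We show in five steps that
$$R^{-d}\sum_{z\in D_R}\mathbb E\min(1,\|w_R-w\|_z)\to0.\tag{A.5}$$

*Step 1: a duality bound.* Put $s=w_R-w\in\mathcal S(D)$. By (E1), $s\le0$ at the atoms of $\mu_R$, and $s\ge0$ at the atoms of $\mu$ in $D$. Hence $\int_Ds\,du=\int s\,d\mu_R\le0$. By (A.2) and the moment bounds,
$$\mathbb E\int_D|w_R-w|\,d\mu=O(R^{d-1}).\tag{A.6}$$

*Step 2: most contact points are shared.* Let $A$ be the set of atoms of $\mu$ in $D$, and fix $\eta,\zeta>0$. A point $(u,y)\in A\setminus\Gamma_R$ has $s(u)>0$, so it belongs to one of three classes.

- It has $\mu(\{u\})<\eta$ or $y<-1/\eta$. By stationarity, the expected number of such atoms is $R^d\pi(\eta)$, where $\pi(\eta)$ is the expected number in $Q_0$. By dominated convergence, $\pi(\eta)\to0$ as $\eta\to0$.
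- It has $\mu(\{u\})\ge\eta$ and $s(u)\ge\zeta$. By (A.6), the expected number is $O(R^{d-1})/(\eta\zeta)$.
- It has $y\ge-1/\eta$ and $w_R(u)-\zeta<y<w_R(u)$. By Lemma 3, the expected number is at most $R^d\sup_I\int_I\lambda\gamma|y|^{\gamma-1}dy$, where $I$ ranges over the subintervals of $[-1/\eta,0]$ of length at most $\zeta$.

Let $R\to\infty$, then $\zeta\to0$, then $\eta\to0$. We obtain $\mathbb E|A\setminus\Gamma_R|=o(N)$. By (A.4), $|\Gamma_R|-|A|\le(R+p)^d-(R-p)^d$. Therefore
$$\mathbb E|\Gamma_R\setminus A|=o(N).\tag{A.7}$$

*Step 3: a one-sided comparison.* Fix $T>0$. Let $E=\{(u,y):u\in D,\ -T\le y\le0,\ y<w_R(u)\}$. For $v\in\mathcal S_a$ put $U(v)=\{(u,y)\in E:y>v(u)\}$. We claim that
$$\Lambda(U(w))/N\to0\quad\text{in probability and in mean.}\tag{A.8}$$

Fix $t>0$ and $\eta\in(0,1)$, and put $M=\lfloor\eta N\rfloor$. Let $\mathcal W$ be the set of functions in $\mathcal S_a$, restricted to $D$, that pass through all but at most $M$ points of $\Gamma_R$. By (A.7), $\mathbb P[w\in\mathcal W]\to1$. By Lemma 3, $\mathcal W$ is a union of $\binom NM$ affine spaces of dimension $M$.

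The positivity sets of an affine space of functions of dimension $M$ have Vapnik–Chervonenkis dimension at most $M$ (Wenocur and Dudley (1981)). By Sauer's (1972) lemma, they pick out at most $\sum_{i\le M}\binom mi$ subsets of any $m$ points. Since $\sum_{i\le M}\binom mi\le\eta^{-M}(1+\eta)^m$, the sets $U(v)$, $v\in\mathcal W$, pick out at most $\eta^{-2\eta N}(1+\eta)^{N+m}$ subsets.

Condition on $\Gamma_R$. Then $\Pi\cap E$ is a Poisson process of total mass at most $\lambda T^\gamma N$. Let $\Pi'$ be an independent copy of it. Let $\mathcal B$ be the event that some $v\in\mathcal W$ has $\Lambda(U(v))\ge tN$ while $U(v)$ contains no point of $\Pi$.

On $\mathcal B$, if $tN\ge8$, Chebyshev's inequality shows that $\Pi'$ has at least $tN/2$ points in such a set with conditional probability at least $1/2$. Given the union of the two processes, each point belongs to $\Pi'$ with probability $1/2$, independently of the others. A given subset of at least $tN/2$ points thus lies in $\Pi'$ with probability at most $2^{-tN/2}$. Take a union bound over the subsets picked out, and average over the Poisson number $m$ of points. This gives
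$$\mathbb P[\mathcal B\mid\Gamma_R]\le2\cdot2^{-tN/2}\,\eta^{-2\eta N}\exp\{\eta N(1+2\lambda T^\gamma)\}.$$
For small $\eta$ this tends to zero. By (E1), $U(w)$ contains no point of $\Pi$. So $\mathbb P[\Lambda(U(w))\ge tN]\to0$. The ratio in (A.8) is bounded, and the claim follows.

*Step 4: tangency.* By Lemma 4, $\tau_{z_R}(\Pi,w,\mu,w_R)$ is tight, and each subsequential limit is a stationary quadruple $(\Pi,w,\mu,w')$ with $w'\in\mathcal S_a$. Its first three components have their original joint law.

For a continuous $\chi\ge0$ with compact support, the functional $\int\chi|w-w'|\,d\mu$ is continuous, and it vanishes in the limit by (A.6). Thus $w=w'$ at the atoms of $\mu$. The $\Lambda$-measure of $\{u\in Q_0,\ -T\le y\le0,\ w(u)<y<w'(u)\}$ is also a continuous functional, and it vanishes in the limit by (A.8). Since $T$ is arbitrary and the functions are continuous, stationarity gives $w\ge\min(w',0)$ everywhere.

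At an atom $u$ we have $w'(u)=w(u)<0$. Hence the spline $\bar s=w-w'$ is nonnegative near $u$ and zero at $u$. Since $u$ is interior to a cell, $\bar s(u)=0$ and $\nabla\bar s(u)=0$.

*Step 5: counting dimensions.* In the limit just obtained, consider any $D_L$ with $L>p$. Let $A_1$ be the set of atoms in $D_L$ that lie in cells on which $\bar s$ is not identically zero, and $A_0$ the set of the other atoms in $D_L$.

By (A.4), the splines in $\mathcal S(D_L)$ that vanish on $A_0$ form a space of dimension $(L+p)^d-|A_0|$. Now require the value and the gradient to vanish at the points of $A_1$, one point at a time. All the resulting spaces contain $\bar s$. By Lemma 2(c), each step lowers the dimension by at least two. Thus $|A_0|+2|A_1|\le(L+p)^d$, and (A.4) gives
$$|A_1|\le(L+p)^d-(L-p)^d=O(L^{d-1}).$$
By stationarity, $\mathbb E|A_1|$ is proportional to $L^d$. So it is zero, and $\bar s$ vanishes on every cell that contains an atom.

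By (E3), every $B_j$ is positive at some atom. By (A.1), all coefficients of $\bar s$ are therefore zero. Thus $w'=w$ in every subsequential limit, which proves (A.5).

*Parts (i) and (ii).* Couple any two stationary envelopes so that they share $\Pi$ and are conditionally independent given $\Pi$. The coupling is stationary. Both satisfy (A.5) with the same $w_R$, so their functions agree almost surely. Applied to two copies of one envelope, this shows that $w$ is a measurable function $W$ of $\Pi$. Applied to different envelopes, it shows that they give the same $W$. Stationarity implies that $W$ commutes with shifts almost surely. Part (ii) follows from (A.5) and the moment bounds.

*Part (iii).* Let $d=1$. Replacing the measure of a stationary envelope by its conditional expectation given $\Pi$, we obtain a stationary envelope $(\Pi,W,\mu)$ that is a function of $\Pi$. Let $(\Pi,w,\mu')$ be as in the statement, and put $s=w-W$.

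Shift $(\Pi,w,\mu',W)$ by an independent uniform element of $\{-R,\ldots,R\}$. By Lemma 4 and part (i), the limits of $w$ and $W$ coincide. Hence $R^{-1}\sum_{|z|\le R}\mathbb E\min(1,\|s\|_z)\to0$. We can thus choose deterministic $R_i\to\infty$ such that $s$ almost surely belongs to
$$\mathcal V=\Big\{v\in\mathcal S:\ R_i^{-1}\sum_{|z|\le R_i}\min(1,\|v\|_z)\to0\Big\}.$$
This is a shift-invariant linear space. For each $v\in\mathcal V$ there are intervals $D\uparrow\mathbb R$ along which $\sum_{z\in\partial D}\|v\|_z\to0$.

We have $s\ge0$ at the atoms of $\mu$ and $s\le0$ at those of $\mu'$. Along such intervals, (A.2) gives $0\le\int_Ds\,d\mu\le\int_Ds\,d\mu'+o(1)\le o(1)$. So $s$ belongs to the space $\mathcal K$ of elements of $\mathcal V$ that vanish at all atoms of $\mu$. By (A.4), the restriction of $\mathcal K$ to an interval of length $R>p$ has dimension at most $(R+p)-(R-p)=2p$. Hence $\dim\mathcal K\le2p$.

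Let $\mathcal G$ be the set of $v\in\mathcal K$ such that $W+v$ satisfies (E1). It is closed and convex, contains $0$ and $s$, and depends only on $\Pi$. If it were unbounded, it would contain a ray $\{tv:t\ge0\}$ with $v\ne0$. Then $v\ge0$ at all abscissae, which are dense, so $v\ge0$ everywhere. But (A.2) gives $\int_Dv\,du\to0$ along suitable $D\uparrow\mathbb R$, a contradiction.

Thus $\mathcal G$ is bounded. Put $M_z=\sup_{v\in\mathcal G}\|v\|_z$. As a supremum over a section of a Borel set, it is universally measurable in $\Pi$, and $(M_z)$ is stationary. If $v_1,\ldots,v_m$ is a basis of $\mathcal K$, then $M_z\le C(\Pi)\sum_l\|v_l\|_z$ for all $z$. Therefore $R_i^{-1}\sum_{|z|\le R_i}\min(1,M_z)\to0$ almost surely. Taking expectations gives $M_0=0$ almost surely. Hence $\mathcal G=\{0\}$ and $s=0$. ∎

### A.3 Proof of Proposition 1

(i) The moment bound follows from Lemma 3 and Fatou's lemma. If $\theta_n\to\theta$, Lemma 4 shows that every subsequential limit of the corresponding stationary envelopes is a stationary envelope for $\theta$. Theorem 1(i) identifies it.

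(ii) Fix $u_0$ and $t$. Let $Z_R$ be the number of points $u\in D_R\cap(u_0+(p+1)\mathbb Z^d)$ with $W(u)=t$. By Lemma 2(b) and (A.4), $Z_R\le(R+p)^d-(R-p)^d$. By stationarity, $R^{-d}\mathbb EZ_R\to(p+1)^{-d}\mathbb P[W(u_0)=t]$. This probability is therefore zero.

(iii) Add a point $(u,y)$ to $\Pi$ over $D_R$. If $y<w_R(u)$, the solution is unchanged and the point is not a contact point. If $y>w_R(u)$, it is a contact point of the new solution. Otherwise, by convexity, the new solution would also solve the original program and so equal $w_R$. The Mecke formula gives
$$N=\mathbb E|\Gamma_R|=\lambda\,\mathbb E\int_{D_R}\max(-w_R,0)^\gamma\,du.$$
Divide by $R^d$ and use Theorem 1(ii).

(iv) The scaling follows by multiplying all heights by $\lambda^{1/\gamma}$ and using uniqueness. For $a=0$ write $W=\sum c_jB_j$. By stationarity and (E3),
$$\mathbb E\int_{Q_0}W\,d\mu=\sum_j\mathbb E\Big[c_0\int_{Q_{-j}}B_0\,d\mu\Big]=\mathbb Ec_0=\mathbb E\int_{Q_0}W\,du.$$
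The left side is negative, because $W<0$ at the atoms and $\mu\ne0$. Continuity of $\kappa_\gamma$ follows from (i). ∎

### A.4 Proofs of Theorems 2 and 3 and Corollary 1

Let $\omega_n=\{(kx_i,(y_i-\varphi(x_i))/\varepsilon_n):i\le n\}$. We verify the hypotheses of Lemma 4 for shifts of $(\omega_n,e_n)$.

*Moments and duality.* Under (A2) there is $s^*\in\mathcal S$ with $\sup_{[0,1]^d}|\varphi(x)-s^*(kx)|\le Ck^{-r}$ (Schumaker (2007), Chapter 12). By (A3), $g_n(u)=\{\varphi(u/k)-s^*(u)\}/\varepsilon_n$ is uniformly bounded. Problem (1) is the problem of Lemma 1 with $D=[0,k)^d$, $g=g_n$ and $\omega=\omega_n$, and its solution is $e_n$.

By (A1), $\mathbb P[T_z>t]\le m_0^de^{-ct^\gamma}$ for some $c>0$, as long as $t\varepsilon_n$ is below a fixed small constant. Put $t_n=(2c^{-1}\log n)^{1/\gamma}$. Then $t_n\varepsilon_n\to0$, and the event $\Omega_n=\{\max_zT_z\le t_n\}$ has probability tending to one.

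On $\Omega_n$, Lemma 1 gives a minimizer and a dual measure $\mu_n$. The minimizer is almost surely unique, as in Lemma 3, because Lemma 2(a) uses only absolute continuity of the abscissae. Off $\Omega_n$ we redefine $e_n=0$ and $\mu_n=0$, which affects none of the assertions. Lemma 1 now yields, for every $q$,
$$\sup_{n,z}\mathbb E\|e_n\|_z^q<\infty,\qquad\sup|e_n|\le C(\log n)^{1/\gamma}.\tag{A.9}$$

*Local limits.* Let $z_n/k\to x$, and let the distance from $z_n$ to the boundary of $[0,k]^d$ tend to infinity. By (A1), the binomial process $\tau_{z_n}\omega_n$ has intensity $\gamma\lambda(x)|y|^{\gamma-1}(1+o(1))$ on bounded sets. It therefore converges in distribution to the process $\Pi$ with parameter $\theta(x)$. For two such sequences whose mutual distance tends to infinity, the processes converge jointly to independent copies.

Expand $\varphi((z_n+u)/k)/\varepsilon_n$ in $u$ to order $r$. By (A2) and (A3), the remainder tends to zero locally uniformly. The only terms of the Taylor polynomial outside $\mathcal S$ are the multiples of $u_l^{p+1}$, whose coefficients tend to $a_l(x)$. So $\tau_{z_n}e_n$ differs from an element of $\mathcal S_{a(x)}$ by a term that tends to zero locally uniformly in probability.

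Thus Lemma 4 applies. For $d=1$, take $z_n=\lfloor kx\rfloor$. Theorem 1(iii) identifies every subsequential limit, which proves the first assertion of Theorem 2.

For general $d$, write $\operatorname{av}$ for the average over the cells $z$ of the box $\Delta_n(x)$ of Section 4.

**Lemma 5.** *Let $F$ be continuous on $C(\mathbb R^d)$ with $|F(w)|\le C(1+\|w\|_0^q)$ for some $q$, and put $h(x)=\mathbb EF(W_{\theta(x)})$. For every $x\in[0,1)^d$,*
$$\operatorname{av}\big|\mathbb EF(\tau_ze_n)-h(x)\big|\to0,\qquad\mathbb E\big|\operatorname{av}F(\tau_ze_n)-h(x)\big|\to0.$$

*Proof.* By (A.9) and truncation we may take $F$ bounded. Let $z_n$ be independent and uniform on the cells of $\Delta_n(x)$. Its distance from the boundary of this box tends to infinity in probability. By Lemma 4 and Theorem 1(i), $\tau_{z_n}(\omega_n,e_n)$ converges in distribution to $(\Pi,W)$.

Since $W$ is a function of $\Pi$, for each $\eta>0$ there is a bounded continuous $\Psi$ with $\mathbb E|F(W)-\Psi(\Pi)|<\eta$. The joint convergence gives
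$$\limsup_n\ \operatorname{av}\,\mathbb E\big|F(\tau_ze_n)-\Psi(\tau_z\omega_n)\big|\le\eta.$$
By the local Poisson convergence, $\operatorname{av}|\mathbb E\Psi(\tau_z\omega_n)-\mathbb E\Psi(\Pi)|\to0$. By the asymptotic independence of distant shifts, the variance of $\operatorname{av}\Psi(\tau_z\omega_n)$ tends to zero. Letting $\eta\to0$ proves both assertions. ∎

The function $h$ is continuous by Proposition 1(i). The sets $\Delta_n(x)/k$ partition the unit cube and their diameters tend to zero. Integrate the second assertion of Lemma 5 against $b(x)\,dx$, with $F(w)=\int_{Q_0}\psi(w)$. Dominated convergence, justified by (A.9), gives Theorem 3.

Integrating the first assertion gives $\int|\mathbb EF(e_{n,x})-h(x)|\,dx\to0$ for every bounded continuous $F$. Apply this to a countable convergence-determining family. It follows that
$$\begin{gathered}\text{every subsequence has a further subsequence along which}\\ e_{n,x}\to W_{\theta(x)}\text{ in distribution for almost every }x.\end{gathered}\tag{A.10}$$
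Dominated convergence gives the second assertion of Theorem 2.

For Corollary 1, take a point $x$ and a subsequence along which $e_{n,x}$ converges, and refine the subsequence so that $\{kx\}\to u$. Both $e_{n,x}(\{kx\})$ and $W_{\theta(x)}(\{kx\})$ then converge in distribution to $W_{\theta(x)}(u)$. This law has no atoms, so $\delta_n(x)\to0$ by Pólya's theorem. The corollary follows from Theorem 2 and (A.10). ∎

### A.5 Proof of Proposition 2

Let $m=1$ for the first assertion and $m=2$ for the second. On $\Omega_n$, (A.9) gives $\sup|\tilde\varphi_n-\varphi|=o(k^{-m})$. On a set $Q_z/k$, let $P$ be the Taylor polynomial of $\varphi$ of order $m$ at $z/k$. Uniformly in $z$, we have $\partial^\nu(\varphi-P)=o(k^{|\nu|-m})$ for multi-indices of order $|\nu|\le m$.

The polynomial $\tilde\varphi_n-P$ has supremum $o(k^{-m})$ on this set. By equivalence of norms, its derivatives are also $o(k^{|\nu|-m})$. Hence the derivatives of $\tilde\varphi_n$ up to order $m$ converge to those of $\varphi$, uniformly on the interiors of the cells.

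For large $n$, therefore, $\tilde\varphi_n$ is increasing in each input on $\Omega_n$. When $m=2$ it is also continuously differentiable with negative definite Hessian on each cell, hence concave. Being the unique unconstrained minimizer, it is then the unique constrained one. ∎

### A.6 Proof of Theorem 4

Each subsample satisfies (A1)–(A3) with $a\equiv0$, and its normalization is $j^{1/\gamma}\varepsilon_n(1+o(1))$. Apply Lemma 5 with $F(w)=\int_{Q_0}w$, together with Proposition 1(iv). The average of $(\tilde\varphi^{[j]}-\varphi)/\varepsilon_n$ over $\Delta_n(x)/k$ converges in probability to $-\kappa_\gamma\{j/\lambda(x)\}^{1/\gamma}$. Likewise, Theorem 3 gives
$$\varepsilon_n^{-1}\Big(I_j-\int\varphi\Big)\to-\kappa_\gamma\,j^{1/\gamma}\int\lambda(x)^{-1/\gamma}dx.$$
Since $\kappa_\gamma>0$, we obtain $(I_2-I_4)/(I_1-I_2)\to2^{1/\gamma}$ and $H_n(x)/\sigma_n(x)\to(2^{1/\gamma}-1)\kappa_\gamma$ in probability. Continuity of $\kappa_\gamma$ gives the consistency of both estimators.

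By Proposition 1(i), the quantiles of $G(\gamma',u,\cdot)$ at levels $\alpha/2$ and $1-\alpha/2$ are bounded for $\gamma'$ near $\gamma$ and $u\in[0,1]^d$. This gives the bound on the length. By Proposition 1(i) and (ii), $G$ is jointly continuous.

Take a point $x$ and a subsequence along which $e_{n,x}$ converges to $W_{\theta(x)}$ and $\{kx\}\to u$. Then $(\tilde\varphi_n(x)-\varphi(x))/\hat\sigma(x)$ converges in distribution to $W_{(\gamma,1,0)}(u)$. Consequently
$$G\Big(\hat\gamma,\{kx\},\frac{\tilde\varphi_n(x)-\varphi(x)}{\hat\sigma(x)}\Big)$$
converges to the uniform distribution on $[0,1]$, and the coverage probability tends to $1-\alpha$. For $d=1$ this applies to every $x\in(0,1)$ by Theorem 2. For general $d$, use (A.10) and dominated convergence. ∎
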